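# Max-k-Cut in O(n) Memory and Almost-Linear Time with No Loss in the Approximation Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frieze–Jerrum algorithm approximates Max-k-Cut within a factor $\alpha_k$ by rounding a semidefinite program (SDP). Shinde, Narayanan and Saunderson obtained the factor $\alpha_k(1-5\epsilon)$ on an $n$-vertex graph $G=(V,E)$ using $O(n+|E|)$ memory and $\tilde O(n^{2.5}|E|^{1.25}\epsilon^{-2.5})$ time. For every fixed $k\ge3$, we improve all three bounds at once. Our algorithm attains the full factor $\alpha_k$ on every weighted graph, uses $O(n)$ words of working memory, and runs in $(n+|E|)\,n^{o(1)}$ time. We round with a surplus over $\alpha_k$ that depends on the instance. We then show that $O(n\log n)$ sampled edges, stored in $O(1)$ bits each on average, suffice to solve a smooth relaxation with an error smaller than this surplus.

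## 1 Introduction

Gaussian sampling [19] allows an SDP to be rounded without storing its solution, but it keeps one number per constraint. The relaxation of Max-k-Cut used in [18] has a constraint for every edge. Even with read-only access to the graph, that method therefore needs $\Theta(n^2)$ working memory on dense instances. Sparsification reduces the memory to $O(n\log n/\epsilon^2)$ at the price of a factor $1-\epsilon$ in the ratio. We show that neither the dependence on $|E|$ nor the loss in the ratio is needed.

### 1.1 Max-k-Cut

Let $G=(V,E)$ be a simple graph with positive edge weights $w_{ij}$. Max-k-Cut asks for a partition of $V$ into at most $k$ parts that maximizes the weight $\mathtt{CUT}$ of the edges joining different parts. We write $\mathrm{opt}_k^G$ for the optimum.

Given $X\succeq0$ with unit diagonal, the *FJ rounding* [10] draws $k$ independent samples from $\mathcal N(0,X)$. Their $i$-th entries form a vector $z_i\in\mathbb R^k$, and vertex $i$ goes to the part $\arg\max_a z_i(a)$. Let $p(\rho)$ be the probability that $i$ and $j$ are separated when $X_{ij}=\rho$. The Frieze–Jerrum ratio is
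$$\alpha_k=\min_{\rho_0\le\rho<1}\frac{k\,p(\rho)}{(k-1)(1-\rho)},\qquad\text{where }\rho_0=-\frac1{k-1}.$$

### 1.2 Correlation clustering

The paper [18] also gives a $0.766(1-7\epsilon)$-approximation for Max-Agree. That bound can now be improved by a routine argument, because García-Soriano and Miyauchi [11] obtained the ratio $0.7818$ with at most five clusters. Fix a small constant $\epsilon$ and sample $O(n/\epsilon^2)$ edges by weight. This approximately preserves the value of an optimal clustering and of all $5^n$ possible outputs. The solver of [18] and the rounding of [11] then give $0.7818-O(\epsilon)$ in $O(n)$ memory.

Such constant slack cannot be expected for Max-k-Cut, since $\alpha_3$ is optimal under the Unique Games Conjecture [13]. We therefore concentrate on Max-k-Cut.

### 1.3 Contributions

**The full ratio in $O(n)$ memory.** The input is a read-only list of edges, and memory means writable words. As in [18], real arithmetic and random sampling are exact and have unit cost. A word holds either one real number or $O(\log n)$ bits. We never encode data in the digits of a real number.

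**Proposition 1.1.** *For every fixed $k\ge3$ there are a constant $C$ and a randomized algorithm that uses $O(n)$ memory, runs in $(n+|E|)\,e^{O(\sqrt{\log n})}$ time, and generates a $k$-cut with*
$$\mathbb E[\mathtt{CUT}]\ \ge\ \big(\alpha_k+e^{-C\sqrt{\log n}}\big)\,\mathrm{opt}_k^G .$$
*The algorithm accesses the graph only through $e^{O(\sqrt{\log n})}$ sequential passes over the edge list.*

| | Ratio | Memory | Time |
|---|---|---|---|
| [18] | $\alpha_k(1-5\epsilon)$ | $O(n+\lvert E\rvert)$ | $\tilde O(n^{2.5}\lvert E\rvert^{1.25}\epsilon^{-2.5})$ |
| [18], sparsified | $\alpha_k(1-6\epsilon)$ | $O(n\log n/\epsilon^2)$ | $\tilde O(n^{2.5}\lvert E\rvert^{1.25}\epsilon^{-2.5})$ |
| Proposition 1.1 | more than $\alpha_k$ | $O(n)$ | $(n+\lvert E\rvert)\,n^{o(1)}$ |

**Rounding with a surplus.** We define a graph parameter $\gamma\ge e^{-O(\sqrt{\log n})}$, which is at least $1/d$ on graphs of maximum degree $d$. We show that every feasible solution of a smooth relaxation can be rounded with a surplus of order at least $\gamma$. The surplus is larger when the entries $X_{ij}$ on edges differ from $\rho_0$.

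**Solving the relaxation to within the surplus.** Ordinary sparsification to error $\gamma$ keeps about $n/\gamma^2$ edges. We instead leave the linear part of the objective on the input and sample only its nonlinear part. We also use the fact that each optimal vector is close to a multiple of the average of its neighbours. Each of these two steps saves a factor $1/\gamma$.

### 1.4 Literature review

**Low-memory and fast SDP solvers.** Low-rank factorization [7], sketching [23] and Gaussian sampling [19] all use memory that grows with the number of constraints. For Max-Cut, which needs no edge constraints, [19] uses $O(n)$ memory and loses a factor $1-\epsilon$. Steurer [22], building on Arora and Kale [4], solves SDPs for constraint satisfaction problems to constant accuracy in near-linear time. Ahn et al. [1] combine this approach with sparsification for Max-Agree. We know of no earlier polynomial-time algorithm that attains $\alpha_k$ for $k\ge3$ with $O(n)$ memory.

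**Max-k-Cut and local improvement.** The monotonicity argument showing $\alpha_k=p(\rho_0)$, which we repeat in Appendix A.1, is from [11]. Improving a cut by moving vertices near the rounding boundary is due to Feige, Karpinski and Langberg [9]. For Max-Cut it was developed further in [14, 8], and Buhai et al. [6] obtain an advantage $\tilde\Omega(1/d)$ at degree $d$. Our third rounding scheme belongs to this line of work.

**Tools.** Our solver uses the following known ideas:

- the second-order regret bound for matrix multiplicative weights [4, 12];
- fast rates for smooth losses [21] and variance reduction around a reference point [15];
- importance sampling of edges [20] and four-wise independent sketches [3];
- unbiased quantization of gradients [2];
- spectral truncation of random matrices [16].

Lemma 2.3 uses entropy increments of a random walk, a standard device (see, e.g., [5]).

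### 1.5 Outline

Section 2 introduces the relaxation and Section 3 solves it. Section 4 rounds the solution and proves Proposition 1.1. Section 5 discusses limitations. The lemmas are proved in the appendix.

**Notations.** The letters $c,C$ denote positive constants that depend only on $k$ and may change from line to line. We delete isolated vertices. We assume that $n$ exceeds a suitable constant, since smaller instances can be solved exactly.

The weights are scaled so that the degrees $d_i=\sum_jw_{ij}$ sum to $1$. Let $D$ be the diagonal matrix of degrees, $W$ the weighted adjacency matrix, and $P=D^{-1}W$. For an edge $e=ij$, put $X_e=X_{ij}$, and let $J_e$ be the symmetric matrix with $\langle J_e,X\rangle=X_e$. For $y\in\mathbb R^E$, put $\|y\|_w^2=\sum_ew_ey_e^2$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

For $z\in\mathbb R^k$, let $z^\circ$ be $z$ with its first two coordinates replaced by their mean, and put
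$$x(z)=\frac{z(1)-z(2)}{\sqrt2},\qquad \chi(z)=x(z)\,z(3),\qquad \mathcal B=\{z:\ z^\circ(1)>z(a)\text{ for all }a\ge3\}.$$
Membership in $\mathcal B$ depends only on $z^\circ$. On $\mathcal B$, FJ rounding chooses part 1 if $x(z)>0$ and part 2 if $x(z)<0$.

## 2 A Smooth Relaxation of Max-k-Cut

**A new relaxation.** We replace the edge constraints by a concave payoff that lies below $p$. It is quadratic near $\rho_0$ and linear near $1$.

**Lemma 2.1.** *There are constants $h\in(0,1/4)$ and $s,\beta>0$ such that the functions*
$$\xi(\rho)=\max\{-1,\min\{\rho-\rho_0,h\}\},\qquad \psi(\rho)=\alpha_k-\int_{\rho_0}^{\rho}(s+\beta\xi(u))\,du$$
*satisfy $\psi(1)=0$ and*
$$p(\rho)-\psi(\rho)\ge c\,(\rho-\rho_0)^2\sqrt{1-\rho}\qquad(-1\le\rho\le1).\tag{2.1}$$

The function $\psi$ is concave and $K$-Lipschitz on $\mathbb R$, where $K=s+\beta$. Our relaxation is
$$\max_{X\succeq0}\ \Psi(X)=\sum_{e\in E}w_e\psi(X_e)\quad\text{subject to}\quad \mathrm{diag}(X)=\mathbf 1.\tag{k-Cut-Smooth}$$
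Fix an optimal solution $X^\star$, with value $\Psi^\star$. Placing the parts of an optimal cut at the vertices of a regular simplex gives
$$\Psi^\star\ge\alpha_k\,\mathrm{opt}_k^G.\tag{2.2}$$
We write $\xi(X)=(\xi(X_e))_{e\in E}$ and $\xi^\star=\xi(X^\star)$.

**Optimality and feasibility.** For any $X\succeq0$, define the convex functions
$$\mathrm{viol}(X)=\sum_id_i(X_{ii}-1)_+,\qquad \mathrm{gap}(X)=\Psi^\star-\Psi(X)+K\,\mathrm{viol}(X).$$
Let $X^f$ be obtained by dividing row and column $i$ by $\sqrt{\max\{1,X_{ii}\}}$, for each $i$, and then raising the diagonal entries to $1$. This matrix is feasible.

**Lemma 2.2.** *Every $X\succeq0$ satisfies*
$$\mathrm{gap}(X^f)\le\mathrm{gap}(X)\qquad\text{and}\qquad \|\xi(X)-\xi^\star\|_w^2+\mathrm{viol}(X)\le C\,\mathrm{gap}(X).$$

**Measuring the surplus.** Let a feasible $X$ be the Gram matrix of unit vectors $v_i$. Put
$$a_i=\sum_jP_{ij}|X_{ij}-\rho_0|,\qquad u_{ij}=v_j-X_{ij}v_i,\qquad \Sigma_i=\sum_jP_{ij}u_{ij}u_{ij}^T,\qquad g_i=\|\Sigma_i\|_F^2,$$
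$$S(X)=\sum_ew_e\,\mathrm{dist}(\xi(X_e),\{0,h\})^2,\qquad U(X)=\sum_id_ia_i^2,\qquad Q(X)=\sum_id_ig_i.$$
The three rounding schemes of Section 4 exploit $S$, $U$ and $Q$ respectively. The last two quantities cannot both be very small.

**Lemma 2.3.** *There is a constant $C_0$ such that every feasible $X$ satisfies $Q(X)+U(X)\ge c\gamma$, where*
$$\gamma=\max\big\{\Gamma,\ e^{-C_0\sqrt{\log n}}\big\}\le1,\qquad \Gamma=\sum_id_i\sum_jP_{ij}^2 .$$

## 3 Solving (k-Cut-Smooth) in O(n) Memory

**A change of variables.** Let $M=\gamma(D+I/n)$, and define the $n\times2n$ matrix
$$B=\big[\ \rho_0^{-1}PM^{-1/2}\quad D^{-1/2}\ \big].$$
We look for a solution of the form $BYB^T$. The purpose of this substitution is to give the optimum a small trace.

**Lemma 3.1.** *We have $\|D^{1/2}B\|_F^2\le k^2n$ and $\|D^{1/2}B\|^2\le k^2/\gamma$. Moreover, $X^\star=BY^\star B^T$ for some $Y^\star\succeq0$ with*
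$$2\gamma\le\mathrm{Tr}(Y^\star)\le2\gamma+C\,U(X^\star).$$

**Parameters.** Let $\eta>0$ be a sufficiently small constant, to be fixed in Section 4. The constants $c,C$ in the lemmas and their proofs do not depend on $\eta$. Set
$$\delta=\eta\gamma,\quad \lambda=\eta\gamma^2,\quad \mu=\eta^2\gamma^2,\quad T=\Big\lceil\frac{\log n}{\eta\mu}\Big\rceil,\quad r=\lceil\delta^{-2}\rceil,\quad \ell=\lceil3\log n\rceil,$$
$$m=\big\lceil (T+\log(2n^2))^2/\delta\big\rceil,\qquad L=\big\lceil5\beta k^2\mu(1+\ell/\lambda)/\gamma\big\rceil .$$

Let $B_i$ be row $i$ of $B$. For $e=ij$, put $\nu_e=\|B_i\|^2+\|B_j\|^2$. Lemma 3.1 gives $\lambda w_e\nu_e\le2\lambda k^2/\gamma\le1$ and $\sum_ew_e\nu_e\le k^2n$. Fix a power of two $n'$ with $n^2\le n'\le n^{O(1)}$. Let $q_e$ be $\lambda w_e\nu_e$ rounded up to a multiple of $1/n'$, and put $\omega_e=w_e/q_e$. Then
$$\omega_e\nu_e\le1/\lambda,\qquad \sum_eq_e\le\lambda k^2n+1.\tag{3.1}$$

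Define $\theta(u)=u(1-u^2/L^2)^{L^2}$ for $|u|\le L$, and $\theta(u)=0$ otherwise. On $[-L,L]$ the second factor lies between $(1-u^2)_+$ and $e^{-u^2}$. Hence, for all real $u$,
$$|\theta(u)|\le\min\{1/2,|u|\},\qquad|\theta(u)-u|\le u^2.\tag{3.2}$$

The algorithm receives a *reference* $b\in\{0,h\}^E$, which is a guess for $\xi^\star$. Only the deviation of the gradient from this guess is sampled. None of the matrices below is stored explicitly.

> **Algorithm 1** (multiplicative weights with a compressed gradient).
>
> **Input:** a reference $b$. Set $Z_0=-\log(2n^2)\,I_{2n}$. For $t=0,\dots,T-1$:
>
> 1. Draw independent vectors $\varsigma_1,\dots,\varsigma_r\in\{\pm1\}^{2n}$, each with uniform four-wise independent entries. Put $f_{t,l}=B\,(I+Z_t/(2m))^m\varsigma_l$ and $\tilde X_t=\frac1r\sum_lf_{t,l}f_{t,l}^T$. Write $y=\xi(\tilde X_t)-b$.
> 2. Draw a batch $\mathcal S_t\subseteq E$ that contains each $e$ with probability $q_e$, these events being $\ell$-wise independent.
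> 3. Put $\sigma_t^2=|\mathcal S_t|^{-1}\sum_{e\in\mathcal S_t}\omega_ey_e^2$. For $e\in\mathcal S_t$, round $y_e$, independently and without bias, to one of the two adjacent multiples of $\delta_e=\min\{1,\sigma_t/\sqrt{\omega_e}\}$. Call the result $\hat y_e$. If the sum defining $\sigma_t$ is empty or zero, take $\hat y=0$.
> 4. Let $D_t$ be $D$ with entry $i$ set to zero unless $[\tilde X_t]_{ii}>1$. Put
> $$F_t=-\sum_ew_e(s+\beta b_e)J_e-KD_t,\qquad A_t=\mu B^TF_tB,$$
> $$N_t=-\mu\beta\sum_{e\in\mathcal S_t}\omega_e\hat y_e\,B^TJ_eB,\qquad Z_{t+1}=Z_t+A_t+\theta(N_t).$$
>
> **Output:** $X=\big(\frac1T\sum_t\tilde X_t\big)^f$.

**Lemma 3.2.** *For every reference $b$, the output of Algorithm 1 satisfies*
$$\mathbb E[\mathrm{gap}(X)]\le C\eta\big(\gamma+U(X^\star)+\|\xi^\star-b\|_w^2\big).$$

**Updating the reference.** We run Algorithm 1 for $\lceil\log_2n\rceil+1$ *epochs*, starting with $b=0$. After an epoch with output $X$, we draw $\lceil C\log n\rceil$ independent samples from $\mathcal N(0,X)$ and retain only their signs. The next reference has $b_{ij}=h$ if the signs at $i$ and $j$ disagree in less than a fraction $\arccos(\rho_0+h/2)/\pi$ of the samples. Otherwise $b_{ij}=0$. A reference thus occupies $O(n)$ words.

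**Lemma 3.3.** *The output $X$ of the last epoch satisfies*
$$\mathbb E[\mathrm{gap}(X)]\le C\eta\,\mathbb E[\gamma+S(X)+U(X)].$$

## 4 Application to Max-k-Cut

**Generating a $k$-cut.** The next algorithm uses sufficiently small constants $\tau_2,\tau_3\in(0,1/4)$. It also uses $r'=\lceil C\gamma^{-3}\rceil$ with $C$ sufficiently large.

> **Algorithm 2** (rounding).
>
> **Input:** a feasible $X$. Draw the vectors $z_i\in\mathbb R^k$ of FJ rounding.
>
> For each $i$, draw $r'$ independent neighbours $j$ with probabilities $P_{ij}$. Let $\hat a_i$ and $\hat H_i$ be the averages of $|X_{ij}-\rho_0|$ and of $\chi(z_j-X_{ij}z_i)$ over these neighbours.
>
> 1. Form $\mathtt{CUT}_1$ by applying FJ rounding to the $z_i$.
> 2. Form $\mathtt{CUT}_2$ by applying FJ rounding to $\sqrt{1-\epsilon_i^2}\,z_i+\epsilon_i\zeta_i$. Here $\epsilon_i=\tau_2\hat a_i$, and the $\zeta_i$ are independent standard Gaussian vectors.
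> 3. Form $\mathtt{CUT}_3$ from $\mathtt{CUT}_1$ by reassigning each $i$ with $z_i\in\mathcal B$. It goes to part 1 if $x(z_i)+\tau_3\hat H_i>0$, and to part 2 otherwise.
>
> **Output:** the best of the three cuts.

**Lemma 4.1.** *For every feasible $X$, Algorithm 2 generates a cut with*
$$\mathbb E[\mathtt{CUT}]\ge\Psi(X)+c\,(\gamma+S(X)+U(X)).$$

**Computational complexity.**

**Lemma 4.2.** *The epochs of Algorithm 1, followed by Algorithm 2, can be implemented with $O(n)$ memory, $(n+|E|)e^{O(\sqrt{\log n})}$ time and $e^{O(\sqrt{\log n})}$ passes. The implementation aborts with probability at most $n^{-1+o(1)}$, and otherwise follows the algorithms exactly.*

We can now prove Proposition 1.1. Choose $\eta$ so that $C\eta$ in Lemma 3.3 is at most half of $c$ in Lemma 4.1. These lemmas and (2.2) give
$$\mathbb E[\mathtt{CUT}]\ge\Psi^\star-\mathbb E[\mathrm{gap}(X)]+c\,\mathbb E[\gamma+S(X)+U(X)]\ge\alpha_k\,\mathrm{opt}_k^G+c\gamma/2 .$$
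Returning an arbitrary cut on an abort costs at most $n^{-1+o(1)}=o(\gamma)$. Since $\mathrm{opt}_k^G\le1/2$ and $\gamma\ge e^{-C_0\sqrt{\log n}}$, the proposition follows. ∎

## 5 Discussion

The parameter $\Gamma$ plays two roles. When it is large, neighbourhoods fluctuate under rounding, and local moves gain enough to tolerate a coarse solution. When it is small, each optimal vector is nearly determined by an average over many neighbours, so a high accuracy needs few edge samples. The two effects balance at $O(n)$ words.

The result is asymptotic. We have not estimated the constants or their dependence on $k$, and we report no experiments. The algorithm needs repeated passes, whereas the sparsified method of [18] needs only one. The proof uses a third part in an essential way and does not cover $k=2$. It would be interesting to attain $\alpha_k$ in $O(n)$ memory with only polylogarithmically many passes.

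## References

[1] K. J. Ahn, G. Cormode, S. Guha, A. McGregor, A. Wirth. Correlation clustering in data streams. ICML, 2015.

[2] D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnović. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.

[3] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. J. Comput. Syst. Sci. 58, 1999.

[4] S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC, 2007.

[5] I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. Ann. Probab. 43, 2015.

[6] R.-D. Buhai, S. Ghoshal, N. Huang, P. Kothari, E. Lee, K. Makarychev, Y. Makarychev. Optimal algorithms and hardness for Max-Cut in bounded degree graphs. arXiv:2610.27216, 2026.

[7] S. Burer, R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Math. Program. 95, 2003.

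[8] H.-C. Chang, S. Ghoshal, E. Lee. Max Cut with small-dimensional SDP solutions. arXiv:2604.13971, 2026.

[9] U. Feige, M. Karpinski, M. Langberg. Improved approximation of Max-Cut on graphs of bounded degree. J. Algorithms 43, 2002.

[10] A. Frieze, M. Jerrum. Improved approximation algorithms for MAX k-CUT and MAX BISECTION. Algorithmica 18, 1997.

[11] D. García-Soriano, A. Miyauchi. Hermite brings a laptop: Analyzing Frieze–Jerrum rounding yields improved approximations for clustering problems. arXiv:2609.35453, 2026.

[12] E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT, 2012.

[13] S. Heilman. Sharp hardness for MAX-3-CUT and Quantum MAX-CUT. arXiv:2608.00333, 2026.

[14] J.-T. Hsieh, P. Kothari. Approximating Max-Cut on bounded degree graphs: Tighter analysis of the FKL algorithm. ICALP, 2023.

[15] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

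[16] S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. Ann. Statist. 46, 2018.

[17] R. L. Plackett. A reduction formula for normal multivariate integrals. Biometrika 41, 1954.

[18] N. Shinde, V. Narayanan, J. Saunderson. Memory-efficient approximation algorithms for Max-k-Cut and correlation clustering. arXiv:2110.00779, 2021.

[19] N. Shinde, V. Narayanan, J. Saunderson. Memory-efficient structured convex optimization via extreme point sampling. arXiv:2006.10945, 2020.

[20] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM J. Comput. 40, 2011.

[21] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.

[22] D. Steurer. Fast SDP algorithms for constraint satisfaction problems. SODA, 2010.

[23] A. Yurtsever, J. Tropp, O. Fercoq, M. Udell, V. Cevher. Scalable semidefinite programming. arXiv:1912.02949, 2019.

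## A Proofs

Let $\varphi$ be the standard Gaussian density. For $z\in\mathbb R^k$, let $\phi(z)$ be $1$, $-1$ or $0$ according as the largest coordinate of $z$ is the first, the second or another. If $y(1)=y(2)$, $a>0$ and $\zeta$ is a standard Gaussian vector in $\mathbb R^k$, then
$$\mathbb E[\phi(y+a\zeta)\chi(\zeta)]<0.\tag{A.1}$$
Indeed, the integrand equals $|x(\zeta)|\,\zeta(3)\,\mathbf 1[\phi(y+a\zeta)\ne0]$. Condition on all coordinates except $\zeta(3)$. The indicator is then either zero or of the form $\mathbf 1[\zeta(3)<u]$ with $u$ finite. The second case has positive probability, and $\mathbb E[\zeta(3)\mathbf 1[\zeta(3)<u]]=-\varphi(u)<0$.

For a feasible $X$, call a pair $ij$ *good* if $|X_{ij}|\le3/4$, and *bad* otherwise. Since $|\rho_0|\le1/2$,
$$\sum_{j:\ ij\text{ bad}}P_{ij}\le4a_i.\tag{A.2}$$

### A.1 Proof of Lemma 2.1

**Properties of $p$.** The Hermite expansion of the indicators of the $k$ parts gives $1-p(\rho)=\sum_{j\ge0}c_j\rho^j$, with $c_j\ge0$ and $\sum_jc_j=1$. Since $\chi$ lies in the Hermite space of degree two, (A.1) shows that $c_2>0$. Put
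$$R(\rho)=\frac{p(\rho)}{1-\rho}=\sum_jc_j\frac{1-\rho^j}{1-\rho}.$$
Each fraction is nondecreasing on $[0,1)$. For $j\ge3$, its derivative has the sign of $1-j\rho^{j-1}+(j-1)\rho^j$. On $[-1/2,0]$ this is at least $1-(3j-1)2^{-j}\ge0$. For $j=2$ the derivative is $1$. Thus $R$ is nondecreasing on $[\rho_0,1)$, we have $\alpha_k=p(\rho_0)$, and $r_0:=R'(\rho_0)\ge c_2>0$.

Next, let $z,z'$ be $\rho$-correlated standard Gaussian vectors. Then $(1-p(\rho))/k$ is the probability that all the differences $z(1)-z(a)$ and $z'(1)-z'(a)$, $a\ge2$, are positive. For $|\rho|<1$ these differences form a nondegenerate Gaussian vector, and the covariances between the two groups are $\rho$ or $2\rho$. By Plackett's identity [17], the derivative of an orthant probability in an off-diagonal covariance is a bivariate density at zero times a conditional orthant probability. This is positive, so $p'<0$ on $(-1,1)$.

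Finally, $p(\rho)\ge c\sqrt{1-\rho}$ on $[-1,1]$. For $\rho\le0$ this follows from monotonicity. For $\rho\ge0$, separation occurs if $z,z'\in\mathcal B$ and $x(z)x(z')<0$. These two events are independent. The first has probability at least $\Pr[z\in\mathcal B]^2$, by the Hermite expansion. The second has probability $\arccos(\rho)/\pi\ge\sqrt{2(1-\rho)}/\pi$.

**Choice of the constants.** Let $x_1=1-\rho_0$, and set
$$s=-p'(\rho_0)=R(\rho_0)-x_1r_0>0,\qquad \beta=\frac{x_1^2r_0}{h(x_1-h/2)} .$$
Then $\psi(1)=\alpha_k-sx_1-\beta h(x_1-h/2)=0$.

The function $p$ is bounded, and smooth near $\rho_0$. It therefore differs from its tangent at $\rho_0$ by at most $C_1(\rho-\rho_0)^2$ on $[-1,1]$, with $C_1$ independent of $h$. On $[-1,\rho_0+h]$ we get $p-\psi\ge(\beta/2-C_1)(\rho-\rho_0)^2$. For small $h$, this proves (2.1) on that interval.

On $[\rho_0+h,1]$ we have $\psi(\rho)=(s+\beta h)(1-\rho)$. Now
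$$s+\beta h=R(\rho_0)+r_0h/2+O(h^2),\qquad R(\rho_0+h)=R(\rho_0)+r_0h+O(h^2).$$
For a fixed small $h$, the monotonicity of $R$ gives $\psi\le(1-c)p$ on this interval. Together with $p\ge c\sqrt{1-\rho}$, this proves (2.1). ∎

### A.2 Proof of Lemma 2.2

Put $m_i=\max\{1,X_{ii}\}$. Since $|X_{ij}|\le\sqrt{m_im_j}$, every edge satisfies
$$|X_{ij}-X^f_{ij}|\le\sqrt{m_im_j}-1\le\tfrac12(m_i-1)+\tfrac12(m_j-1).$$
So $\sum_ew_e|X_e-X_e^f|\le\mathrm{viol}(X)/2$. The function $\psi$ is $K$-Lipschitz, and $\xi$ is $1$-Lipschitz with a range of length at most $2$. Hence
$$\mathrm{gap}(X)\ge\mathrm{gap}(X^f)+\tfrac K2\mathrm{viol}(X),\qquad\|\xi(X)-\xi(X^f)\|_w^2\le\mathrm{viol}(X).$$
Since $\psi$ is concave with $\beta$-Lipschitz derivative,
$$\psi(\rho)\le\psi(\rho')+\psi'(\rho')(\rho-\rho')-\tfrac1{2\beta}(\psi'(\rho)-\psi'(\rho'))^2 .$$
Apply this with $\rho=X^f_e$ and $\rho'=X_e^\star$, and sum with weights $w_e$. The linear terms have a nonpositive sum, by optimality of $X^\star$. Thus $\mathrm{gap}(X^f)\ge\frac\beta2\|\xi(X^f)-\xi^\star\|_w^2$, and both claims follow. ∎

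### A.3 Proof of Lemma 2.3

**The bound by $\Gamma$.** We have $g_i=\sum_{j,l}P_{ij}P_{il}\langle u_{ij},u_{il}\rangle^2$. Keep only the terms with $l=j$ and $ij$ good, for which $\|u_{ij}\|^2\ge7/16$. By (A.2),
$$g_i\ge(7/16)^2\Big(\sum_jP_{ij}^2-16a_i^2\Big).$$
Therefore $Q+U\ge c\,\Gamma>0$.

**Inner products along a walk.** Put $\varepsilon=Q^{1/4}+U^{1/2}>0$. It remains to prove $\varepsilon\ge e^{-C\sqrt{\log n}}$, so we may assume that $\varepsilon$ is below a small constant.

Let $i_0,i_1,\dots$ be the stationary walk with transition matrix $P$. Then
$$X_{i_0i_{t+1}}-\rho_0X_{i_0i_t}=(X_{i_ti_{t+1}}-\rho_0)X_{i_0i_t}+\langle v_{i_0},u_{i_ti_{t+1}}\rangle .$$
The first term has expected absolute value at most $\sum_id_ia_i\le U^{1/2}$. The second has second moment $\mathbb E[v_{i_0}^T\Sigma_{i_t}v_{i_0}]\le\mathbb E\sqrt{g_{i_t}}\le Q^{1/2}$. As $|\rho_0|\le1/2$, induction gives
$$\mathbb E|X_{i_0i_t}-\rho_0^t|\le2\varepsilon\qquad\text{for all }t\ge0 .$$
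The sets $\mathcal L_t=\{(i,j):|X_{ij}-\rho_0^t|<|\rho_0|^t/4\}$ are pairwise disjoint. Let $t_0\ge c\log(1/\varepsilon)$ be the largest integer with $|\rho_0|^{t_0+1}\ge\sqrt\varepsilon$. By Markov's inequality,
$$\Pr[(i_0,i_t)\notin\mathcal L_t]\le8\sqrt\varepsilon\qquad(t\le t_0+1).\tag{A.3}$$

**Each step loses information.** Let $\pi_t(i,j)=(P^t)_{ij}/d_j$. The mutual information of $i_0$ and $i_t$ is $I_t=\mathbb E\log\pi_t(i_0,i_t)$, and $0\le I_t\le\log n$.

The laws of $(i_0,i_t,i_{t+1})$ and $(i_0,i_{t+2},i_{t+1})$ give a triple $(i,j,l)$ the masses $d_i\pi_t(i,j)w_{jl}$ and $d_i\pi_{t+1}(i,l)w_{jl}$ respectively. The relative entropy of the first law with respect to the second is therefore $I_t-I_{t+1}$.

Let $t<t_0$. By (A.3), the event $(i,j)\in\mathcal L_t$ has probability at least $1-8\sqrt\varepsilon$ under the first law and at most $8\sqrt\varepsilon$ under the second. The data-processing inequality gives
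$$I_t-I_{t+1}\ge(1-8\sqrt\varepsilon)\log\frac1{8\sqrt\varepsilon}-\log2\ge\tfrac14\log\frac1\varepsilon .$$
Summing over $t<t_0$ yields $\log n\ge c\log^2(1/\varepsilon)$. ∎

### A.4 Proof of Lemma 3.1

From $M\succeq(\gamma/n)I$ we get $\|D^{1/2}B\|_F^2\le(k-1)^2n\Gamma/\gamma+n\le k^2n$. From $M\succeq\gamma D$ and $\|D^{1/2}PD^{-1/2}\|\le1$ we get $\|D^{1/2}B\|^2\le(k-1)^2/\gamma+1\le k^2/\gamma$.

Write $X^\star=\mathbf V\mathbf V^T$, where $\mathbf V$ is $n\times n$ with rows $v_i$. Stationarity of $\Psi$ with respect to $v_i$ on the unit sphere gives
$$\sum_jP_{ij}(s+\beta\xi^\star_{ij})u_{ij}=0 .$$
Hence $\|\sum_jP_{ij}u_{ij}\|\le(\beta/s)a_i$, and so $\|\sum_jP_{ij}v_j-\rho_0v_i\|\le(1+\beta/s)a_i$. Define
$$\hat{\mathbf V}=\begin{bmatrix}M^{1/2}\mathbf V\\ D^{1/2}(\mathbf V-\rho_0^{-1}P\mathbf V)\end{bmatrix},\qquad Y^\star=\hat{\mathbf V}\hat{\mathbf V}^T.$$
Then $B\hat{\mathbf V}=\mathbf V$. The upper block has squared Frobenius norm $\mathrm{Tr}(M)=2\gamma$, and the lower block at most $C\,U(X^\star)$. ∎

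### A.5 Proof of Lemma 3.2

Suppose that a symmetric matrix $F$ has $\sum_j|F_{ij}|\le a\,d_i$ for all $i$. Then $\|D^{-1/2}FD^{-1/2}\|\le a$, and Lemma 3.1 gives
$$\|B^TFB\|\le ak^2/\gamma,\qquad (B^TFB)^2\preceq(a^2k^2/\gamma)\,B^TDB.\tag{A.4}$$
In particular $\|A_t\|\le C\mu/\gamma\le1/2$. By (3.2), the matrix $\Theta_t=A_t+\theta(N_t)$ has norm at most $1$. So $\|Z_t\|\le T+\log(2n^2)$, and all expectations below are finite.

Put $Y_t=e^{Z_t}$, $X_t=BY_tB^T$ and $R=\mathrm{Tr}(Y^\star)$. Then $1/n\le R\le C$.

**Regret bound.** The Golden–Thompson inequality $\mathrm{Tr}\,e^{Z+\Theta}\le\mathrm{Tr}(e^Ze^\Theta)$, together with $e^{\Theta_t}\preceq I+\Theta_t+\Theta_t^2$, gives
$$\mathrm{Tr}(Y_T)\le\frac1n+\sum_t\langle Y_t,\Theta_t+\Theta_t^2\rangle .$$
Since $Ru\le e^u+R\log R$ for all real $u$, we also have
$$\langle Y^\star,Z_T\rangle\le R\lambda_{\max}(Z_T)\le\mathrm{Tr}(Y_T)+R\log R .$$
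By (3.2), $-N_t^2\preceq\theta(N_t)-N_t\preceq N_t^2$ and $\Theta_t^2\preceq2A_t^2+2N_t^2$. Combining these facts,
$$\sum_t\langle Y^\star-Y_t,A_t+N_t\rangle\le CR\log n+\sum_t\big(2\langle Y_t,A_t^2\rangle+\langle3Y_t+Y^\star,N_t^2\rangle\big).\tag{A.5}$$

**Error of the sketch.** Let $\mathbb E_t$ denote expectation given the iterations before $t$, and put $\Delta_t=\mathbb E_t\,\mathrm{gap}(\tilde X_t)$.

For $|u|\le m$ we have $e^{u-u^2/(2m)}\le(1+u/(2m))^{2m}\le e^u$. Hence $(1-\delta)X_t\preceq\mathbb E_t\tilde X_t\preceq X_t$. By four-wise independence, $[\tilde X_t]_{ij}$ has variance at most $2[X_t]_{ii}[X_t]_{jj}/r$. Therefore
$$\mathbb E_t\big|[\tilde X_t-X_t]_{ij}\big|\le3\delta\sqrt{[X_t]_{ii}[X_t]_{jj}}.\tag{A.6}$$
Put $o_i=\mathbb E_t([\tilde X_t]_{ii}-1)_+$. Using $\delta\le1/2$ and Lemma 2.2,
$$[X_t]_{ii}\le2+2o_i,\qquad\sum_id_io_i\le C\Delta_t,\qquad\langle D,X_t\rangle\le C(1+\Delta_t).\tag{A.7}$$

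**First-order terms.** The matrix $\nabla_t=F_t-\beta\sum_ew_ey_eJ_e$ is a supergradient of $-\mathrm{gap}$ at $\tilde X_t$. Thus $\langle\nabla_t,X^\star-\tilde X_t\rangle\ge\mathrm{gap}(\tilde X_t)$. Its entries are bounded in absolute value by those of $K(W+D)$.

Given everything up to and including Step 1, the mean of $A_t+N_t$ is $\mu B^T\nabla_tB$. By (A.6) and (A.7),
$$\mathbb E_t\langle Y^\star-Y_t,A_t+N_t\rangle\ge\mu\big(\Delta_t-C\delta(1+\Delta_t)\big).\tag{A.8}$$

**Second-order terms.** In Step 3 we have $|y_e|\le2$, $|\hat y_e|\le3$ and $\sum_{\mathcal S_t}\omega_e\delta_e^2\le\sum_{\mathcal S_t}\omega_ey_e^2$. The rounding of $y_e$ has variance at most $\delta_e^2$. With Lemma 2.2, this gives
$$\mathbb E_t\sum_{e\in\mathcal S_t}\omega_e\hat y_e^2\le2\,\mathbb E_t\|y\|_w^2\le C\big(\Delta_t+\|\xi^\star-b\|_w^2\big).\tag{A.9}$$
Let $Y$ be $Y_t$ or $Y^\star$, and put $X'=BYB^T$. The bounds (A.7) hold for $X'$ in both cases. For $e=ij$,
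$$\langle Y,(B^TJ_eB)^2\rangle\le\tfrac12\big(X'_{ii}\|B_j\|^2+X'_{jj}\|B_i\|^2\big)\le\nu_e(2+o_i+o_j).$$
Given Step 1, the coefficients $\mathbf 1[e\in\mathcal S_t]\,\omega_e\hat y_e$ are pairwise uncorrelated and have means $w_ey_e$. The conditional mean of $N_t^2$ is therefore the square of the mean of $N_t$ plus one variance term per edge. We bound the square of the mean by (A.4) and the variance terms by (3.1):
$$\mathbb E_t\langle Y,N_t^2\rangle\le\frac{C\mu^2}{\gamma}\langle D,X'\rangle+\frac{\mu^2\beta^2}{\lambda}\,\mathbb E_t\sum_{e=ij\in\mathcal S_t}\omega_e\hat y_e^2\,(2+o_i+o_j).$$
The terms containing $o_i+o_j$ contribute at most $9\sum_id_io_i$ to the last expectation. By (A.7) and (A.9),
$$\mathbb E_t\langle Y,N_t^2\rangle\le\frac{C\mu^2}{\gamma}(1+\Delta_t)+\frac{C\mu^2}{\lambda}\big(\Delta_t+\|\xi^\star-b\|_w^2\big).\tag{A.10}$$
By (A.4), the first term on the right also bounds $\langle Y_t,A_t^2\rangle$.

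**Conclusion.** Let $\bar\Delta=\frac1T\sum_t\mathbb E\Delta_t$. Insert (A.8) and (A.10) into (A.5) and divide by $\mu T$. The choice of parameters gives
$$\bar\Delta\le C\eta R+C\eta\gamma(1+\bar\Delta)+C\eta\big(\bar\Delta+\|\xi^\star-b\|_w^2\big).$$
For small $\eta$, the multiples of $\bar\Delta$ on the right can be absorbed on the left. Lemma 3.1 bounds $R$. Finally, $\mathbb E[\mathrm{gap}(X)]\le\bar\Delta$ by Lemma 2.2 and convexity. ∎

### A.6 Proof of Lemma 3.3

Let $X$ be the output of an epoch and $b$ the next reference. The signs at the ends of $e$ disagree with probability $\arccos(X_e)/\pi$. By Hoeffding's inequality and a union bound, the following holds for all edges with probability at least $1-1/n$:

- if $X_e\le\rho_0+h/3$, then $b_e=0$;
- if $X_e\ge\rho_0+2h/3$, then $b_e=h$.

In this event $|\xi(X_e)-b_e|\le2\,\mathrm{dist}(\xi(X_e),\{0,h\})$ for every $e$. Hence
$$\|\xi^\star-b\|_w\le\|\xi^\star-\xi(X)\|_w+2\sqrt{S(X)}\le3\|\xi^\star-\xi(X)\|_w+2\sqrt{S(X^\star)}.$$
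The complementary event contributes at most $2/n\le\gamma$ to $\mathbb E\|\xi^\star-b\|_w^2$.

Let $\mathcal G_l$ be the expected gap after epoch $l$, and put $\Lambda=\gamma+S(X^\star)+U(X^\star)$. Lemmas 2.2 and 3.2 give $\mathcal G_{l+1}\le C\eta(\Lambda+\mathcal G_l)$. Also $\mathcal G_1\le K$. When $C\eta\le1/2$, the last output therefore satisfies
$$\mathbb E[\mathrm{gap}(X)]\le2C\eta\Lambda+K/n\le C'\eta\Lambda.\tag{A.11}$$

It remains to replace $X^\star$ by $X$ in $\Lambda$. On $[-1,1]$ we have $|\xi(\rho)|\le|\rho-\rho_0|\le(2/h)|\xi(\rho)|$. The triangle inequality and Jensen's inequality give
$$S(X^\star)\le2S(X)+2\|\xi(X)-\xi^\star\|_w^2,\qquad U(X^\star)\le\frac8{h^2}\big(U(X)+2\|\xi(X)-\xi^\star\|_w^2\big).$$
By Lemma 2.2, $\Lambda\le C(\gamma+S(X)+U(X)+\mathrm{gap}(X))$. Take expectations, substitute into (A.11), and absorb the gap term. ∎

### A.7 Proof of Lemma 4.1

**The first cut.** The distance in the definition of $S$ vanishes if $X_e\ge\rho_0+h$, and is at most $|X_e-\rho_0|$ otherwise. Since $\rho_0+h<1/4$, inequality (2.1) gives
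$$\mathbb E[\mathtt{CUT}_1]\ge\Psi(X)+cS(X).\tag{A.12}$$

**The second cut.** Condition on the numbers $\epsilon_i\in[0,1/2]$. Fix an edge $ij$, and put $\rho=X_{ij}$ and $\epsilon=\max\{\epsilon_i,\epsilon_j\}$. The new correlation $\rho'$ is $\rho$ times a factor in $[1-\epsilon^2,1-\epsilon^2/2]$. So $\psi(\rho')\ge\psi(\rho)-K\epsilon^2$.

- If $\rho\ge0$, then $(\rho'-\rho_0)^2\ge\rho_0^2$ and $1-\rho'\ge\epsilon^2/2$.
- If $\rho<0$, then $1-\rho'\ge1$ and $(\rho'-\rho_0)^2\ge2\epsilon|\rho'-\rho_0|-\epsilon^2\ge2\epsilon|\rho-\rho_0|-2\epsilon^2$.

In both cases (2.1) yields
$$p(\rho')\ge\psi(\rho)+c(\epsilon_i+\epsilon_j)|\rho-\rho_0|-C(\epsilon_i^2+\epsilon_j^2).$$
The conditional expected cut is thus at least $\Psi(X)+\sum_id_i(c\,\epsilon_ia_i-C\epsilon_i^2)$. Each $\hat a_i$ has mean $a_i$ and variance at most $4/r'$. For small $\tau_2$ we obtain
$$\mathbb E[\mathtt{CUT}_2]\ge\Psi(X)+cU(X)-C/r'.\tag{A.13}$$

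**The third cut.** We use the following small-ball estimate.

**Lemma A.1.** *Let $H,H'$ be polynomials of degree at most two in a centered Gaussian vector. Put $\bar H=\max\{|H|,|H'|\}$ and $g=\mathbb EH^2+\mathbb EH'^2$. Let $\zeta$ be a linear image of the same vector that is standard Gaussian in $\mathbb R^d$, where $d\in\{1,2\}$. Then, for all $\tau>0$,*
$$\mathbb E\big[\bar H^{2-d}\,\mathbf 1[\|\zeta\|\le\tau\bar H]\big]\le C\tau^dg .$$

*Proof.* We may assume $g>0$. Expand $H$ and $H'$ in orthonormal Hermite polynomials of $\zeta$. The coefficients are polynomials of degree at most two in Gaussians independent of $\zeta$, with $L^2$ norms at most $\sqrt g$. By Gaussian hypercontractivity their $L^4$ norms are at most $3\sqrt g$. Hence $\mathbb E[\bar H^4\mid\zeta]\le C(1+\|\zeta\|)^8g^2$.

The product of $(1+\|\zeta\|)^8$ and the Gaussian density is bounded. So, by Markov's inequality,
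$$\Pr\big[\|\zeta\|\le u,\ \bar H>2^l\sqrt g\big]\le Cu^d\,2^{-4l}.$$
The range $2^l\sqrt g<\bar H\le2^{l+1}\sqrt g$ therefore contributes at most $C\tau^dg\,2^{-2l}$. The range $\bar H\le\sqrt g$ contributes at most $C\tau^dg$. Summing over $l\ge0$ proves the claim. ∎

Write $\tau=\tau_3$ and $x_i=x(z_i)$. We first analyze the cut $\mathtt{CUT}_3'$ obtained when $\hat H_i$ is replaced by
$$H_i=\sum_jP_{ij}\chi(z_j-X_{ij}z_i).$$
The variable $H_i$ is independent of $z_i$, and $\mathbb EH_i^2=g_i$. Put
$$\kappa_i=\mathbf 1[z_i\in\mathcal B]\,\big(\mathbf 1[x_i>0]-\mathbf 1[x_i+\tau H_i>0]\big).$$
Thus $\kappa_i=1$ for a move from part 1 to part 2, and $\kappa_i=-1$ for the reverse move. Summing over ordered pairs, we have almost surely
$$\mathtt{CUT}_3'-\mathtt{CUT}_1=\sum_{i,j}w_{ij}\big(\kappa_i\phi(z_j)-\kappa_i\kappa_j\big).\tag{A.14}$$

*Bad pairs.* Since $\mathbb E|\kappa_i|\le\tau\sqrt{g_i}$, inequality (A.2) shows that the bad pairs contribute at least $-8\tau\sum_id_ia_i\sqrt{g_i}$ in expectation.

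*Simultaneous moves.* For a good pair, the covariance matrix of $(x_i,x_j)$ has eigenvalues at least $1/4$. Lemma A.1 with $d=2$ gives $\mathbb E|\kappa_i\kappa_j|\le C\tau^2(g_i+g_j)$.

*The main term.* Fix a good pair and put $\rho=X_{ij}$. Write $z_j-\rho z_i=\sqrt{1-\rho^2}\,\zeta$, and let $\mathbf n=(1,-1,0,\dots,0)/\sqrt2$. Then
$$z_j=\bar z+\rho x_i\mathbf n,\qquad\text{where }\bar z=\rho z_i^\circ+\sqrt{1-\rho^2}\,\zeta .$$
As $x_i$ is independent of $(z_i^\circ,\bar z,H_i)$,
$$\mathbb E[\kappa_i\phi(z_j)]=\mathbb E\Big[\mathbf 1[z_i^\circ\in\mathcal B]\int_0^{-\tau H_i}\phi(\bar z+\rho u\,\mathbf n)\,\varphi(u)\,du\Big].$$
Replacing $\varphi(u)$ by $\varphi(0)$ changes this by at most $\tau^2g_i$. The factor $\phi$ equals $\phi(\bar z)$ throughout the range of integration unless $|\bar z(a)-\bar z(a')|\le\sqrt2\,\tau|H_i|$ for some $a\ne a'$. Each such difference is a centered Gaussian of variance at least $7/8$. Lemma A.1 with $d=1$ therefore gives
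$$\mathbb E[\kappa_i\phi(z_j)]\ge-\tau\varphi(0)\,\mathbb E\big[\mathbf 1[z_i^\circ\in\mathcal B]\,\phi(\bar z)H_i\big]-C\tau^2g_i .$$

The function $\chi$ is a product of two orthogonal linear forms. Gaussian conditioning thus gives
$$\mathbb E[H_i\mid\zeta,z_i^\circ]=\frac{u_{ij}^T\Sigma_iu_{ij}}{1-\rho^2}\,\chi(\zeta).$$
The quantity $-\mathbb E[\mathbf 1[z_i^\circ\in\mathcal B]\,\phi(\bar z)\chi(\zeta)]$ depends only on $\rho$. It is positive by (A.1) and continuous by dominated convergence. It is therefore at least $c$ on $[-3/4,3/4]$, and
$$\mathbb E[\kappa_i\phi(z_j)]\ge c\tau\,u_{ij}^T\Sigma_iu_{ij}-C\tau^2g_i .$$

*Summation.* We have $\sum_jP_{ij}u_{ij}^T\Sigma_iu_{ij}=g_i$. By (A.2), the bad pairs account for at most $4a_i\sqrt{g_i}$ of this sum. The expectation of (A.14) is consequently at least
$$\sum_id_i\big(c\tau g_i-C\tau a_i\sqrt{g_i}-C\tau^2g_i\big).$$
For a small constant $\tau$, the AM–GM inequality bounds this below by $c'Q(X)-C'U(X)$.

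*Using the estimate $\hat H_i$.* We have $\mathbb E(\hat H_i-H_i)^2\le1/r'$. The assignment of $i$ differs between $\mathtt{CUT}_3$ and $\mathtt{CUT}_3'$ only if $|x_i+\tau H_i|\le r'^{-1/3}$ or $|\hat H_i-H_i|>r'^{-1/3}$. Each event has probability at most $r'^{-1/3}$. As $\sum_id_i=1$, and using (A.12),
$$\mathbb E[\mathtt{CUT}_3]\ge\Psi(X)+cQ(X)-CU(X)-2r'^{-1/3}.\tag{A.15}$$

**Combining the cuts.** Take a convex combination of (A.12), (A.13) and (A.15), with a sufficiently small positive weight on the last. The best cut then satisfies
$$\mathbb E[\mathtt{CUT}]\ge\Psi(X)+c\,(S(X)+U(X)+Q(X))-Cr'^{-1/3}.$$
Lemma 2.3 and the choice of $r'$ complete the proof. ∎

### A.8 Proof of Lemma 4.2

Here $\eta$ is fixed, and implied constants may depend on it. The numbers $T,r,r',m,L$ and $1/\lambda$ are bounded by polynomials in $\log n/\gamma$, so each is $e^{O(\sqrt{\log n})}$.

A constant number of passes computes $\gamma$ and all $d_i$ and $\|B_i\|^2$. After that, $q_e$, $\omega_e$ and $b_e$ can be computed in polylogarithmic time when the edge $e$ is read. A product of $B$ or $B^T$ with a vector takes one pass.

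**The batches.** We draw $\mathcal S_t$ by evaluating a random polynomial of degree less than $\ell$ over the field of size $n'$ at the positions of the edges in the list. The implementation aborts unless
$$|\mathcal S_t|\le2(\lambda k^2n+1)\qquad\text{and}\qquad\sum_{e\in\mathcal S_t,\ e\ni i}\omega_e\le3(1+\ell/\lambda)\,d_i\quad\text{for all }i.\tag{A.16}$$
By (3.1) and Chebyshev's inequality, the first condition fails with probability at most $1/(\lambda n)$.

For the second condition, note that $\nu_e\ge1/d_i$ when $e\ni i$. The variables $\mathbf 1[e\in\mathcal S_t]\,\omega_e/d_i$ thus lie in $[0,1/\lambda]$, and their means sum to $1$. By $\ell$-wise independence, the $\ell$-th moment of their sum is at most $\prod_{j<\ell}(1+j/\lambda)$. The condition therefore fails at a given vertex with probability at most $3^{-\ell}\le n^{-3}$.

Over all iterations and epochs, the probability of aborting is at most $n^{-1+o(1)}$. Under (A.16), inequality (A.4) gives $\|N_t\|\le L$. Hence $\theta(N_t)=N_t(I-N_t^2/L^2)^{L^2}$.

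**What is stored.** For each iteration of the current epoch, we store the seeds of the sign vectors and of the batch, together with $\sigma_t$. These take $O(T(r+\ell))=n^{o(1)}$ words in total.

We also store the integers $\hat y_e/\delta_e$ for $e\in\mathcal S_t$, in signed unary and in input order. By Cauchy–Schwarz,
$$\sum_{e\in\mathcal S_t}\frac{|\hat y_e|}{\delta_e}\le\sum_{e\in\mathcal S_t}\Big(3+\frac{|y_e|\sqrt{\omega_e}}{\sigma_t}\Big)\le4|\mathcal S_t| .$$
All these codes together take $O(T(\lambda n+1))=O(n\log n)$ bits, which is $O(n)$ words. The names of the sampled edges are not kept, because the seeds determine them.

Lastly, we store the reference and the $n$ diagonal entries of $\sum_{t'<t}D_{t'}$.

**One iteration.** The stored data allow us to multiply a vector by $\sum_{t'<t}A_{t'}$, or by any earlier $N_{t'}$, in $O(1)$ passes and $O(n)$ memory. A product with $Z_t$ therefore takes $O(TL^2)$ passes, and each $f_{t,l}$ takes $O(mTL^2)$ passes.

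We generate the vectors $f_{t,l}$ one at a time. From them we accumulate only the diagonal of $\tilde X_t$ and its entries on $\mathcal S_t$. By (A.16) these are $O(n)$ numbers, and they suffice for Steps 3 and 4.

**Access to the output.** Once an epoch has ended, it can be replayed deterministically from its reference, seeds and codes. The replay recomputes the matrices $D_t$ and produces the vectors $f_{t,l}$ in order. One replay thus yields the diagonal and any $O(n)$ chosen entries of
$$\bar X=\frac1{rT}\sum_{t,l}f_{t,l}f_{t,l}^T,$$
and hence the corresponding entries of $X=\bar X^f$.

A replay also yields a sample from $\mathcal N(0,X)$, by the method of [18, 19]. Accumulate $(rT)^{-1/2}\sum_{t,l}\zeta_{t,l}f_{t,l}$ with fresh standard Gaussian scalars $\zeta_{t,l}$. Divide coordinate $i$ by $\sqrt{\max\{1,\bar X_{ii}\}}$. Then add independent Gaussian noise to each coordinate to bring its variance to $1$.

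The next reference is built with $O(\log n)$ replays. After that, the old reference, seeds and codes are erased.

**Rounding.** Algorithm 2 stores $k$ Gaussian samples. In each of $r'$ rounds, it draws one neighbour for every vertex by weighted reservoir sampling. It obtains the $n$ required entries of $X$ by a replay, and updates $\hat a_i$ and $\hat H_i$. A final pass evaluates the three cuts.

The memory is $O(n)$ throughout. There are $e^{O(\sqrt{\log n})}$ passes, and each takes $(n+|E|)\log^{O(1)}n$ time. ∎
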